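# Coefficientwise Approximation of Abstract Cones of Positive Polynomials by Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove that Hildebrand's hierarchy of sums of squares (SOS) relaxations converges for every finite set $\mathcal A$ of exponents, with a uniform relative error in each coefficient. Let $p\ge0$ on $\mathbf R^n$ have exponents in $\mathcal A$, and let $k$ be a large odd integer. If the monomial squares in $p$ are multiplied by $1+C(\log k)^{-4}$, then the substitution $x_i\mapsto x_i^k$ produces an SOS. The constant $C$ and the threshold for $k$ depend only on $\mathcal A$. In contrast, no fixed denominator reduces this relative error at all. If $\mathcal A$ contains all exponents of degree at most four in three variables, the order is optimal: every relaxation in the hierarchy with Gram matrices of size $m\ge2$ has error at least $c(\log m)^{-4}$.

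## 1 Introduction

For a finite set $\mathcal A\subset\mathbf N^n$, let $\mathcal P_{\mathcal A}$ be the cone of polynomials with exponents in $\mathcal A$ that are positive, meaning nonnegative on $\mathbf R^n$. Hildebrand [1] observed that different sets of exponents can define the same abstract cone of coefficient vectors while their SOS cones differ. His Theorem 3 yields an infinite hierarchy of semidefinite relaxations, among them
$$\Sigma^k=\{p\in\mathcal P_{\mathcal A}\mid p(x_1^k,\dots,x_n^k)\text{ is an SOS}\},\qquad k\text{ odd}.$$
He showed that the hierarchy becomes exact for the support of the Motzkin polynomial. He did not address whether it approaches $\mathcal P_{\mathcal A}$ in general.

Power substitutions are known to turn forms derived from the arithmetic-geometric inequality into sums of squares [3, 4]. Bodirsky, Kummer and Thom [5] proved that a single substitution, possibly of even degree, works for all of $\mathcal P_{\mathcal A}$ exactly when this cone is semidefinite representable. They showed that this fails for copositive matrices of size five. They also note that no real linear functional separates a polynomial positive on the orthant from the squares with arbitrary rational exponents. This controls neither the denominators nor the Newton polytope. For hierarchies that raise the degree $r$ of a certificate on a compact set, the optimal error $r^{-4}$ was obtained on the torus by Zhao and Gan [6], and announced under a constraint qualification in [7]. These errors are additive.

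We use a stricter measure. For $p=\sum c_\alpha x^\alpha$, let $p_+$ be the sum of its *monomial squares*, that is, of the terms with $\alpha$ even and $c_\alpha>0$. The *relative error* of a cone $\Sigma\subset\mathcal P_{\mathcal A}$ is
$$\varepsilon(\Sigma)=\inf\{\varepsilon\ge0\mid p+\varepsilon p_+\in\Sigma\ \text{ for all }p\in\mathcal P_{\mathcal A}\}.\tag{1}$$
The perturbation creates no new terms and commutes with rescaling the variables. It changes each coefficient by at most the fraction $\varepsilon$ of its own size, however small that coefficient is compared with the others. Our main result is that for every $\mathcal A$ and all large odd $k$,
$$\varepsilon(\Sigma^k)\le C_{\mathcal A}(\log k)^{-4}.\tag{2}$$
In particular, every interior point of $\mathcal P_{\mathcal A}$ lies in $\Sigma^k$ for all large odd $k$. For supports containing the quartics in three variables we prove a matching lower bound, valid for all relaxations of [1].

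Several ideas in the proof have precedents. The passage from positive definite functions to Laplace transforms is a discrete, quantitative form of the theorems of Widder and Devinatz [8, 9]. The logarithm is familiar from polynomial approximation with the weight $e^{-|t|}$ [10]. Analytic squares as an intermediate step, and their construction from cubic Taylor polynomials, appear in [6]; the exponent four goes back to Fefferman and Phong [11]. Obstructions obtained by magnifying a zero are used in [6, 7, 12].

Sect. 2 fixes notation. In Sect. 3 we continue positive functionals to complex exponents. In Sect. 4 this is used to convert holomorphic squares into polynomial ones, for an arbitrary Newton polytope. Sect. 5 deduces (2) by treating extreme ratios of coefficients as new variables. Sect. 6 contains the lower bounds and Sect. 7 examples.

## 2 Notation

Let $\mathcal L_{\mathcal A}$ be the space of real polynomials with exponents in $\mathcal A$, and $\|p\|=\sum|c_\alpha|$. By [2], the vertices of the Newton polytope of a positive polynomial are even and carry positive coefficients. Moreover, the polynomials squared in an SOS decomposition have their exponents in half this polytope. Up to the end of Sect. 4 we assume that all vertices $v$ of $N=\operatorname{conv}\mathcal A$ are even, and we put $g=\sum_v x^v$.

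The letters $C,c$ denote positive constants depending only on $\mathcal A$ and on fixed auxiliary data. The integer $k$ is always odd, and "large" means larger than such a constant. A quantity is *negligible* if it is $O(k^{-j})$ for every $j$, uniformly in the other variables.

We work on $(\mathbf R\setminus0)^n$ and write $x=\sigma e^t$ with $\sigma\in\{\pm1\}^n$. Put $|x|^w=e^{\langle w,t\rangle}$ for $w\in\mathbf C^n$, and $x^{\gamma/k}=\sigma^\gamma|x|^{\gamma/k}$ for $\gamma\in\mathbf Z^n$. The *class* of $\gamma$ is its residue in $\mathbf F_2^n$.

For a nonempty face $\tau$ of $N$, possibly $N$ itself, let $\tau^\circ$ be its relative interior and $V_\tau$ its direction space. Let $\Gamma_\tau=V_\tau\cap\mathbf Z^n$, and let $t_\tau$ be the orthogonal projection of $t$ to $V_\tau$. The part of $p$ with exponents in $\tau$ is $p_\tau$. Choose $\nu_\tau$ such that $\langle\cdot,\nu_\tau\rangle$ attains its maximum $h_\tau$ over $N$ exactly on $\tau$. *Passing to $\tau$* means replacing $t$ by $t+\lambda\nu_\tau$, normalizing, and letting $\lambda\to\infty$. With the factor $e^{-\lambda h_\tau}$ this turns $p$ into $p_\tau$.

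Writing $\beta$ as a convex combination of vertices gives, for real $t$ and faces $\tau'\subset\tau$,
$$|x|^\beta\le g\quad(\beta\in N),\qquad |x|^\beta\le g_\tau\,(1-g_{\tau'}/g_\tau)^{c(\beta)}\quad(\beta\in\tau\setminus\tau').\tag{3}$$

Let $l\in\{\frac12,1\}$, and let $\mathcal B\subset lN$ be a finite set of rational points. We denote by $\Omega_l(\mathcal B)$ the set of pairs $z=(\omega,\beta+iy)$ with $\beta\in\mathcal B$ and the following property. If $\beta\in l\tau^\circ$ and $v$ is a vertex of $\tau$, then $y\in V_\tau$ and $\omega$ is the class of a point of $lv+\Gamma_\tau$. Put
$$e_z=\sigma^\omega|x|^{\beta+iy},\qquad \bar z=(\omega,\beta-iy).$$
If $z,z'\in\Omega_{1/2}(\mathcal B)$, then $z+\bar z'\in\Omega_1(\mathcal B+\mathcal B)$, and its face is the smallest one containing those of $z$ and $z'$. We identify $\alpha\in\mathcal A$ with $(\alpha\bmod2,\alpha)$. Integration in $z$ means summation over $\omega,\beta$ and integration over $V_\tau$, where the space $\{0\}$ has unit mass.

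## 3 Positive functionals

Consider linear functionals $L$ on the span of the $x^{\gamma/k}$, $\gamma\in kN\cap\mathbf Z^n$. Call $L$ *positive* if $L(q^2)\ge0$ for every real combination $q$ of the $x^{\gamma/k}$, $\gamma\in\frac k2N\cap\mathbf Z^n$. The first lemma uses the method of mediated sets [3, 4].

**Lemma 1.** *If $k\ge2n$ and $L$ is positive, then $|L(x^{\gamma/k})|\le L(g)$ for all $\gamma\in kN\cap\mathbf Z^n$.*

*Proof.* Write a lattice point $\beta\in\frac k2N$ as $\sum\lambda_iv_i$, using at most $n+1$ vertices $v_i$ of $\frac12N$, with $\sum\lambda_i=k$ and $\lambda_0\ge\lambda_1\ge\dots\ge0$. If $\lambda_1\ge1$, then $\beta$ is the midpoint of $\beta\pm(v_0-v_1)$. Otherwise $\lambda_0\ge k/2$, and $\beta$ is the midpoint of $kv_0$ and $2\beta-kv_0$. So every lattice point of $\frac k2N$ other than a vertex is the midpoint of two distinct ones.

The function $\beta\mapsto L(x^{2\beta/k})$ is midpoint convex. An extreme point of its set of maximizers is therefore a vertex, and its maximum is at most $L(g)$.

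Now write $\gamma=\sum\lambda_iv_i$ in the same way, with $\sum\lambda_i=2k$. There are integers $0\le\mu_i\le\lambda_i$ with sum $k$. Hence $\gamma$ is a sum of two lattice points of $\frac k2N$, and the Cauchy–Schwarz inequality applies. ∎

A *state* is a positive functional with $L(g)=1$. SOS cones are closed, so for $k\ge2n$ we have $p+\varepsilon g\in\Sigma^k$ if and only if $L(p)\ge-\varepsilon$ for all states.

For $\delta>0$ and real $|\lambda|\le\delta/2$, the function
$$B_\lambda(\zeta)=\sin\tfrac{\pi(\zeta-\lambda)}{4\delta}\Big/\cos\tfrac{\pi(\zeta+\lambda)}{4\delta}$$
maps the strip $|\operatorname{Re}\zeta|<\delta$ conformally onto the unit disc. With $X+iY=\pi\zeta/4\delta$ and $s=\pi\lambda/4\delta$ we have, with absolute constants,
$$1-|B_\lambda(\zeta)|^2=\frac{\cos2X\cos2s}{\cos^2(X+s)+\sinh^2Y}\asymp e^{-2|Y|}\cos 2X.\tag{4}$$

**Lemma 2.** *Fix $\delta>0$. Let $k$ be large, let $|y|\le\frac{\delta}{2\pi}\log k$, and let $\lambda$ run through the points of a coset of $\frac2k\mathbf Z$ in $[-\delta/2,\delta/2]$. There are numbers $a_\lambda\in\mathbf C$ such that*
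$$\Big|F(iy)-\sum a_\lambda F(\lambda)\Big|\le e^{-\sqrt k}\sup|F|$$
*for every bounded holomorphic function $F$ on $|\operatorname{Re}\zeta|<\delta$.*

*Proof.* If $F$ vanishes at all the points $\lambda$, the Schwarz lemma and (4) give
$$|F(iy)|\le\sup|F|\prod|B_\lambda(iy)|\le e^{-ck^{3/4}}\sup|F|.$$
By Hahn–Banach, extend evaluation at $iy$ from this subspace without increasing its norm. The difference between the evaluation and the extension is a combination of the evaluations at the $\lambda$. ∎

**Proposition 1.** *Let $\rho>0$, let $\mathcal B\subset\frac12N$ be a finite set of rational points, and put $\mathcal B'=\mathcal A\cup(\mathcal B+\mathcal B)$. There is $a>0$ with the following property. For large $k$ and every state $L$, there are a function $M$ on $\Omega_1(\mathcal B')$ and complex combinations $P_z$, $z\in\Omega_{1/2}(\mathcal B)$, of the $x^{\gamma/k}$, $\gamma\in\frac k2N\cap\mathbf Z^n$, such that:*

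*1) for each $\tau,\omega$ there is a function $f_{\tau,\omega}$ with $M(\omega,w)=\int_{V_\tau}e^{\langle w,t\rangle}f_{\tau,\omega}(t)\,dt$ whenever $\operatorname{Re}w\in\mathcal B'\cap\tau^\circ$, the integral converging absolutely;*

*2) $|M(\alpha)-L(x^\alpha)|\le Ck^{-a}$ for $\alpha\in\mathcal A$;*

*3) $|M(z+\bar z')-L(P_z\overline{P_{z'}})|\le Ck^{-a}e^{\rho(|y|+|y'|)/2}$ for $z,z'\in\Omega_{1/2}(\mathcal B)$.*

*Proof. Local extension.* Let $I\subset\tau^\circ$ be a segment with endpoints in $\mathcal B'$, possibly a single point, and let $d=\dim\tau$. Choose a basis $b_1,\dots,b_d$ of $\Gamma_\tau$ with $b_1$ parallel to $I$. Choose an open box $U_I\supset I$ in $\operatorname{aff}\tau$ with edges along the $b_j$ and closure in $\tau^\circ$. For large $k$, some box $\gamma_0+\sum[0,2m_j]b_j$, with $\gamma_0$ even and integers $m_j\le Ck$, lies between $kU_I$ and $k\tau$. Put $u_j=x^{b_j/k}$ and $W_j(u)=1+u^{2m_j}$.

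If real univariate polynomials satisfy $|q_j|\le W_j$ on $\mathbf R$, then $W_j\pm q_j$ are sums of squares. So is $\prod W_j\pm\prod q_j$, being an average of products $\prod(W_j\pm q_j)$. Using Lemma 1, and splitting into real and imaginary parts, we get for complex $q_j$ with $|q_j|\le W_j$
$$\Big|L\Big(x^{\gamma_0/k}\prod q_j(u_j)\Big)\Big|\le4^d.\tag{5}$$

For each $j$ choose $2m_j+1$ nonzero real nodes $\xi_{ji}$ at which the modulus of the Vandermonde determinant, divided by $\prod_iW_j(\xi_{ji})$, exceeds half its supremum. The Lagrange polynomial of the node $\xi_{ji}$ is then bounded by $2W_j/W_j(\xi_{ji})$. Interpolation on the product grid and (5) give
$$L(x^{\gamma_0/k}u^\mu)=\sum_\xi r_\xi\,\xi^\mu\quad(0\le\mu_j\le2m_j),\qquad |r_\xi|\le C\Big/\prod_jW_j(\xi_j).$$
Fixing the class $\omega$ of $\gamma_0+\sum\mu_jb_j$ fixes the parity of $\mu$. Then $\xi^\mu=\pm|\xi|^\mu$ with a fixed sign, and this extends to complex $\mu$. We obtain a holomorphic function $\Lambda_I^\omega$ on $U_I+iV_\tau$, bounded by $Ck^n$, with $\Lambda_I^\omega(\gamma/k)=L(x^{\gamma/k})$ for all $\gamma\in kU_I$ of class $\omega$.

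*Sampling.* Let $z=(\omega,w)$, $w=\beta+iy$, belong to $\Omega_1(\mathcal B')$ or $\Omega_{1/2}(\mathcal B)$, with $\beta\in l\tau^\circ$. Since $k$ is odd, the points $\gamma/k\in\operatorname{aff}(l\tau)$ with $\gamma$ of class $\omega$ form a coset of $\frac2k\Gamma_\tau$. Take a small fixed box $U$ centred at $\beta$, with edges along a basis of $\Gamma_\tau$. If $l=1$, use the basis chosen for $U_\beta$.

Apply Lemma 2 in each coordinate. For $|y|\le R:=c_1\log k$, with $c_1$ a small constant, we get coefficients $a_\gamma(z)$ of product form such that
$$\Big|F(w)-\sum a_\gamma(z)F(\gamma/k)\Big|\le Ce^{-\sqrt k}\sup|F|$$
for bounded holomorphic $F$ on $U+iV_\tau$. The conjugate coefficients serve for $\bar w$. Put $P_z=\sum a_\gamma(z)x^{\gamma/k}$, and write $\approx$ for equality up to a negligible term.

For $l=1$ and $\beta\in I$ we obtain
$$\Lambda_I^\omega(w)\approx L(P_z)\approx\Lambda_\beta^\omega(w),\qquad|\Lambda^\omega_\beta(w)|\le C\qquad(|y|\le R).\tag{6}$$
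The last bound follows from (5). Indeed, $P_z=x^{\gamma_0/k}\prod q_j(u_j)$ with each $q_j$ even or odd, and Lemma 2 applied to $\mu\mapsto|u|^\mu$ gives $|q_j|\le2W_j$.

For $l=\frac12$, sample $\Lambda_{\beta+\beta'}^{\omega+\omega'}(\zeta+\zeta')$ in both variables, with boxes so small that $U+U'\subset U_{\beta+\beta'}$. This gives
$$\Lambda_{\beta+\beta'}^{\omega+\omega'}(w+\bar w')\approx L(P_z\overline{P_{z'}})\qquad(|y|,|y'|\le R).\tag{7}$$

*Gluing.* Fix $0<b\le\rho/2$ with $b|\beta_j|\le1$ for all $\beta\in N$ and all $j$. Put $a=bc_1/(2\sqrt n)$ and
$$\Xi(w)=\exp\Big(-k^{-a}\sum_{j=1}^n\cos bw_j\Big).$$
For $w=\beta+iy$ with $\beta\in N$ we have $\operatorname{Re}\cos bw_j\ge\frac12\cosh by_j$. Hence
$$|\Xi(w)-1|\le nk^{-a}e^{b|y|},\qquad|\Xi(w)|\le\exp\big(-\tfrac14k^{-a}e^{b|y|/\sqrt n}\big).\tag{8}$$
In particular, $|\Xi|$ and its integral are negligible on $|y|\ge R$.

Fix $\tau$ and $\omega$. For $\beta\in\mathcal B'\cap\tau^\circ$ and $t\in V_\tau$ define
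$$f_\beta(t)=(2\pi)^{-d}\int_{V_\tau}(\Lambda_\beta^\omega\Xi)(\beta+iy)\,e^{-\langle\beta+iy,t\rangle}dy.$$
Shifting the contour within $U_\beta$ gives $|f_\beta(t)|\le Ck^{n+1}e^{-\langle\beta,t\rangle-c|t|}$. For $I=[\beta,\beta']$, the same integral formed with $\Lambda^\omega_I$ has equal values at the base points $\beta$ and $\beta'$. By (6) and (8) it follows that
$$|f_\beta(t)-f_{\beta'}(t)|\le\eta\,\big(e^{-\langle\beta,t\rangle}+e^{-\langle\beta',t\rangle}\big)$$
with $\eta$ negligible. Let $f_{\tau,\omega}(t)=f_{\beta'}(t)$, where $\beta'$ is the first point of $\mathcal B'\cap\tau^\circ$, in a fixed order, that maximizes $\langle\beta',t\rangle$. For every $\beta\in\mathcal B'\cap\tau^\circ$ we then have
$$|f_{\tau,\omega}(t)-f_\beta(t)|\,e^{\langle\beta,t\rangle}\le\min\big(2\eta,\ Ck^{n+1}e^{-c|t|}\big),$$
and the right side has negligible integral.

Define $M$ by 1). Fourier inversion gives $M(\omega,\beta+iy)\approx(\Lambda^\omega_\beta\Xi)(\beta+iy)$ for all $y$. By (6) and (8) this implies 2), as well as $|M|\le C$. With (7) it also implies 3) for $|y|,|y'|\le R/2$. Finally, redefine $P_z=0$ for $|y|>R/2$. In the remaining cases 3) follows from $|M|\le C$ and $e^{bR/2}\ge k^a$. ∎

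## 4 Holomorphic sums of squares

Fix $\rho>0$ such that $|\langle\alpha,y\rangle|\le\pi/8$ for $\alpha\in N$ and $|y|\le2\rho$. For $|\operatorname{Im}t|<2\rho$, every positive combination of the $|x|^\alpha$, $\alpha\in N$, has argument at most $\pi/8$ in modulus. Its modulus is therefore comparable to its value at $\operatorname{Re}t$. Let $\mathcal S$ be the strip $|\operatorname{Im}t|<\rho$, and let $\delta_\tau$ be the value of $1-g_\tau/g$ at $\operatorname{Re}t$.

A *$\tau$-function* is a function of $(\sigma,t)$ that depends only on $t_\tau$ and on the signs $\sigma^\gamma$, $\gamma\in\Gamma_\tau$. Functions may take values in the complexification of a real Hilbert space, whose bilinear product is written $\phi\cdot\psi$. The number $\theta\in(0,\frac12]$ below is fixed in (b).

**Definition 1.** *Let $\phi(\sigma,t)$ be holomorphic in $t\in\mathcal S$ and real for real $t$. We call $\phi$* regular *if there are $K<\infty$ and $\tau$-functions $\phi^\tau$ such that $|\phi|\le K$ and $|\phi-\phi^\tau|\le K\delta_\tau^\theta$ for all faces $\tau$. The least such $K$ is denoted by $\|\phi\|_*$.*

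Necessarily $\phi^\tau=\lim_{\lambda\to\infty}\phi(\sigma,t+\lambda\nu_\tau)$, so $\phi^\tau$ is holomorphic and bounded by $K$. We need three rules.

(a) Direct sums and products of regular functions are regular, and $\|\phi\cdot\psi\|_*\le2\|\phi\|_*\|\psi\|_*$. If $\phi$ is scalar and $\operatorname{Re}\phi\ge\eta>0$, then $\phi^{\pm1/2}$ are regular, with norms polynomially bounded in $\|\phi\|_*$ and $1/\eta$. This holds because these powers are Lipschitz on the half-plane.

(b) Fix points $\alpha_\tau\in\tau^\circ$ and put $Y_\tau=|x|^{\alpha_\tau}/g$. For $\theta$ small enough, all $x^\alpha/g$, $\alpha\in\mathcal A$, and all $Y_\tau^{1/2}$ are regular. For a face $\tau'$ containing the exponent, replace $g$ by $g_{\tau'}$, at a cost of $O(\delta_{\tau'})$. For any other face take the function $0$ and use (3).

(c) Let $\chi$ be scalar and regular, with $\chi^{\tau'}=0$ for all $\tau'\not\supset\tau$. Let $\psi$ be a bounded holomorphic $\tau$-function, real for real $t$. Then $\|\chi\psi\|_*\le\|\chi\|_*\sup|\psi|$, since $\chi^{\tau'}\psi$ is a $\tau'$-function for every $\tau'$.

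**Lemma 3.** *There is a finite set $\mathcal B\subset\frac12N$ of rational points such that for every regular $\phi$ and every vertex $v$ we have, for real $t$,*
$$x^{v/2}\phi=\int_{\Omega_{1/2}(\mathcal B)}e_z\,\hat\phi_v(z)\,dz,$$
*where $\hat\phi_v$ is continuous and $|\hat\phi_v(z)|\le C\|\phi\|_*e^{-\rho|y|}$.*

*Proof.* Let $\|\phi\|_*=1$. The right sides of the estimates below are evaluated at $\operatorname{Re}t$. Put $\Phi^\tau=x^{v/2}\phi^\tau$ if $v\in\tau$, and $\Phi^\tau=0$ otherwise. Then $\Phi^N=x^{v/2}\phi$, and
$$|\Phi^\tau-\Phi^{\tau'}|\le g_\tau^{1/2}(1-g_{\tau'}/g_\tau)^\theta\qquad(\tau'\subset\tau).\tag{9}$$
For $\tau=N$ this follows from the definition, using $x^v\le g\delta_{\tau'}$ when $v\notin\tau'$. The general case follows by passing to $\tau$.

Define recursively $\Phi_\tau=\Phi^\tau-\sum_{\tau'\subsetneq\tau}\Phi_{\tau'}$. This vanishes unless $v\in\tau$, and it is $x^{v/2}$ times a $\tau$-function. We claim that
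$$|\Phi_\tau|\le Cg_\tau^{1/2}e^{-c|t_\tau|}.\tag{10}$$
Once (10) is known for $\tau$, choose for each vertex $u$ of $\tau$ a rational point $\beta_{\tau u}\in\frac12\tau^\circ$ within distance $c/2$ of $u/2$. Then
$$|\Phi_\tau\,x^u/g_\tau|\le C|x|^{u/2}e^{-c|t_\tau|}\le C|x|^{\beta_{\tau u}}e^{-c|t_\tau|/2},\tag{11}$$
and the functions on the left add up to $\Phi_\tau$.

We prove (10) by induction on $\dim\tau$. It is clear for vertices. Otherwise every unit vector in $V_\tau$ exposes a proper face of $\tau$. By compactness, for each $t$ there is a face $\tau_0\subsetneq\tau$ with $1-g_{\tau_0}/g_\tau\le Ce^{-c|t_\tau|}$. We have
$$\Phi_\tau=(\Phi^\tau-\Phi^{\tau_0})-\sum_{\tau'\subsetneq\tau,\ \tau'\not\subset\tau_0}\Phi_{\tau'}.$$
The first term is bounded by (9). The others are bounded by (11) and (3), because $2\beta_{\tau'u}\in\tau\setminus\tau_0$. This proves (10).

Let $\mathcal B$ consist of all $\beta_{\tau u}$, and expand the functions in (11) in the characters $\sigma^\omega$. Then $x^{v/2}\phi=\sum_\tau\Phi_\tau$ becomes a finite sum of terms $\sigma^\omega|x|^{\beta_{\tau u}}\psi(t_\tau)$, where $\omega$ is the class of a point of $v/2+\Gamma_\tau$. Each $\psi$ is holomorphic and decays exponentially in the strip. Its Fourier transform is therefore continuous and $O(e^{-\rho|y|})$. ∎

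**Theorem 1.** *There is $a>0$ such that the following holds for large $k$. If $p\in\mathcal L_{\mathcal A}$ and $p/g=\phi\cdot\phi$ with $\phi$ regular, then*
$$p+Ck^{-a}(\|p\|+\|\phi\|_*^2)\,g\in\Sigma^k.$$

*Proof.* Let $L$ be a state. Take $\mathcal B$ from Lemma 3 and $M$ from Proposition 1.

We first show that $\int M\,d\mu=0$ for every finite complex measure $\mu$ on $\Omega_1(\mathcal B')$ with $\int e_z\,d\mu\equiv0$. Let $\sigma^\omega\Psi_{\tau,\omega}(t)$ be the contribution of the face $\tau$ and the class $\omega$ to the last integral. Characters are independent, so $\sum_\tau\Psi_{\tau,\omega}=0$. Passing to $\tau$ gives $\sum_{\tau'\subset\tau}\Psi_{\tau',\omega}=0$. By induction every $\Psi_{\tau,\omega}$ vanishes. Now 1) and Fubini's theorem give $\int M\,d\mu=\sum\int_{V_\tau}\Psi_{\tau,\omega}f_{\tau,\omega}\,dt=0$.

For real $t$ we have $\sum c_\alpha x^\alpha=\sum_v|x^{v/2}\phi|^2$. By Lemma 3 and the preceding paragraph,
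$$\sum_\alpha c_\alpha M(\alpha)=\sum_v\iint M(z+\bar z')\ \hat\phi_v(z)\cdot\overline{\hat\phi_v(z')}\,dz\,dz'.$$
The kernel $L(P_z\overline{P_{z'}})$ is positive semidefinite. Applying 3) to Riemann sums shows that the real part of the right side is at least $-Ck^{-a}\|\phi\|_*^2$. By 2), the left side is within $Ck^{-a}\|p\|$ of $L(p)$. Since $L$ was an arbitrary state, the theorem follows. ∎

### 4.1 Construction of the squares

The next two lemmas adapt the construction used on the torus in [6, Sect. 10.4]. We include proofs.

**Lemma 4.** *For each $d$ there is $C_d$ with the following property. If $T$ is a polynomial of degree at most three and $T+|u|^4\ge0$ on $\mathbf R^d$, then $T+C_d|u|^4$ is an SOS.*

*Proof.* Let $E$ be a functional on polynomials of degree at most four that is strictly positive on nonzero squares. By duality it suffices to find a positive measure with the same moments up to order three and with $\int|u|^4\le C_dE(|u|^4)$.

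Scale so that $E(1)=E(|u|^4)=1$. All moments are then bounded. They remain bounded after a translation and a rotation which give $E(u)=0$ and $E(uu^T)=D=\operatorname{diag}(\lambda_i)$, with $0<\lambda_1\le\dots\le\lambda_d\le1$. For $i\le j\le l$, Cauchy–Schwarz gives $|E(u_iu_ju_l)|\le C\sqrt{\lambda_i}$.

Fix a finitely supported positive measure on the coordinate space of $u_i,u_j,u_l$ whose only nonzero moment of order one or three is $\int u_iu_ju_l=1$. To obtain it, take a signed one and replace each negative atom by a positive atom at the opposite point. Multiply this measure by $\lambda_j^2$. Stretch $u_i$ by $\sqrt{\lambda_i}/\lambda_j$, and $u_j,u_l$ by $1/\sqrt{\lambda_j}$; the factors agree when indices coincide. The third moment becomes $\sqrt{\lambda_i}$, the second moment matrix is $\preceq CD$, and the mass and fourth moments are bounded.

A bounded positive combination of these measures and their reflections has the first and third moments of $E$. Dilate it by a large constant $s$ and divide it by $s^3$. Its mass is now at most $\frac12$, and its second moment matrix is $\preceq D$. A centred Gaussian measure supplies the missing mass and second moments, and the fourth moments stay bounded. ∎

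**Lemma 5.** *Let $F$ be holomorphic with $|F|\le2$ on $\{t\in\mathbf C^d:|\operatorname{Im}t|<2\rho\}$, and nonnegative on $\mathbf R^d$. For $R\ge1$ there is an entire Hilbert space valued function $Q$, real on $\mathbf R^d$, with*
$$|Q|\le Ce^{\rho R},\qquad|F-Q\cdot Q|\le CR^{-4}\qquad(|\operatorname{Im}t|<\rho).$$

*Proof.* Let $T_s$ be the cubic Taylor polynomial of $F$ at $s$. Cauchy's estimates give $|F(s+u)-T_s(u)|\le C|u|^4$ for real $u$ and $|\operatorname{Im}s|<\rho$. For real $s$, Lemma 4 yields $T_s+C'|u|^4=|q_s|^2$, where $q_s$ is a vector of quadratic polynomials with bounded coefficients. Taking the square root of the Gram matrix of least norm makes $q_s$ measurable in $s$.

Let $\kappa$ be the Fourier transform of a real, even, smooth function supported in the unit ball, normalized by $\int\kappa^2=1$. Put $\kappa_R(u)=R^{d/2}\kappa(Ru)$. Let $Q(t)$ be the element $s\mapsto\kappa_R(t-s)q_s(t-s)$ of vector valued $L^2(\mathbf R^d)$. The Paley–Wiener estimates give the first bound. Moreover,
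$$Q(t)\cdot Q(t)=\int_{\mathbf R^d}\kappa_R(u)^2\big(T_{t-u}(u)+C'|u|^4\big)\,du$$
for real $t$, and hence on the strip by analytic continuation. This differs from $F(t)$ by at most $C\int\kappa_R^2|u|^4=CR^{-4}$. ∎

**Proposition 2.** *Let $p\in\mathcal P_{\mathcal A}$, and let $G\in\mathcal L_{\mathcal A}$ be a sum of monomial squares with $\sum|c_\alpha x^\alpha|\le G$ on $\mathbf R^n$. For large $k$,*
$$p+C(\log k)^{-4}G+k^{-c}\|G\|\,g\in\Sigma^k.$$
*The constants and the threshold for $k$ do not depend on $p$ or $G$.*

*Proof.* Let $\|G\|=1$, so that $\|p\|\le1$. Let $R\ge1$, and put $\eta=e^{-R}$ and $H=G+\eta g$.

We first construct a partition of unity. For $\alpha\in\mathcal A\setminus\tau$, the midpoint of $\alpha$ and $\alpha_\tau$ lies in the relative interior of a face $\tau'\supsetneq\tau$. It is thus a convex combination of $\alpha_{\tau'}$, with weight $\mu/2$, and a point of $N$. One constant $\mu\in(0,1]$ serves for all $\alpha,\tau$. By (3), $Y_\tau|x^\alpha|/g\le Y_{\tau'}^\mu$ for real $t$. Put $n_0=0$, $n_{j+1}=(n_j+2)/\mu$, and
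$$\lambda_\tau=\eta^{-n_{\dim\tau}},\qquad Z=\sum_\tau\lambda_\tau Y_\tau,\qquad\chi_\tau=(\lambda_\tau Y_\tau)^{1/2}Z^{-1/2}.$$
The vertices contribute $1$ to $Z$, and $|\arg Y_\tau|\le\pi/4$. Hence on $\mathcal S$ we have $\operatorname{Re}Z\ge1$, $|\chi_\tau|\le C$ and $\sum\chi_\tau^2=1$. For real $t$ and $\alpha\in\mathcal A\setminus\tau$,
$$\chi_\tau^2\,|x^\alpha|/g\le\lambda_\tau Y_{\tau'}^\mu/Z\le\lambda_\tau\lambda_{\tau'}^{-\mu}\le\eta^2.\tag{12}$$
The same bound holds for the moduli on $\mathcal S$, up to a constant. By (a) and (b), $\|\chi_\tau\|_*\le e^{CR}$, and $\chi_\tau$ satisfies the hypothesis of (c).

Passing to $\tau$ shows that the $\tau$-function $F_\tau=p_\tau/H_\tau$ satisfies the hypotheses of Lemma 5 on $V_\tau$, for each choice of the signs $\sigma^\gamma$, $\gamma\in\Gamma_\tau$. Let $Q_\tau$ be the resulting $\tau$-function, and put $\phi=(\chi_\tau Q_\tau)_\tau$. Then $\|\phi\|_*\le e^{CR}$. The remainder is
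$$E=\frac pH-\phi\cdot\phi=\sum_\tau\chi_\tau^2\Big(\frac{(p-p_\tau)-F_\tau(H-H_\tau)}{H}+F_\tau-Q_\tau\cdot Q_\tau\Big).$$
We have $\operatorname{Re}(H/g)\ge c\eta$. Together with (12) and Lemma 5, this gives $|E|\le\epsilon:=C_1R^{-4}$ on $\mathcal S$. By (a), $E$ is regular with norm at most $e^{CR}$, and so is
$$\psi=(H/g)^{1/2}\big(\phi,\ \sqrt{2\epsilon+E}\,\big).$$
By construction $\psi\cdot\psi=(p+2\epsilon H)/g$. Take $R=c\log k$ with $c$ so small that $\|\psi\|_*^2\le k^{a/2}$, and apply Theorem 1. Since $\eta=k^{-c}$, the assertion follows. ∎

## 5 Convergence of the hierarchy

The last term in Proposition 2 is harmless when the ratios of the coefficients are at most powers of $\log k$. We shall reduce to this case by passing to a support in more variables. From now on $\mathcal A$ is an arbitrary finite subset of $\mathbf N^n$.

**Lemma 6.** *Every $p\in\mathcal P_{\mathcal A}$ satisfies $\sum|c_\alpha x^\alpha|\le Cp_+(x)$ on $\mathbf R^n$.*

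*Proof.* The continuous function $\|p_+\|$ has no zero on the compact set $\{p\in\mathcal P_{\mathcal A}:\|p\|=1\}$. Hence $\|p\|\le C\|p_+\|$. Apply this to the polynomial $\xi\mapsto p(x_1\xi_1,\dots,x_n\xi_n)$. ∎

**Theorem 2.** *For every finite $\mathcal A\subset\mathbf N^n$ there are $C$ and $k_0$ such that*
$$p+C(\log k)^{-4}p_+\in\Sigma^k$$
*for all $p\in\mathcal P_{\mathcal A}$ and all odd $k\ge k_0$.*

*Proof.* Since $\mathcal A$ has finitely many subsets, we may assume that all $c_\alpha\ne0$. Let $\mathcal A_+$ be the support of $p_+$, and put $\ell=(\log|c_\alpha|)_\alpha$. As in [1, Lemma 4], we use the space $W\subset\mathbf R^{\mathcal A}$ of restrictions to $\mathcal A$ of affine functions. For $u\in\mathbf R^{\mathcal A}$ put
$$P(\sigma,u)=\sum_{\alpha\in\mathcal A}\operatorname{sgn}(c_\alpha)\sigma^\alpha e^{u_\alpha},\qquad P_+(u)=\sum_{\alpha\in\mathcal A_+}e^{u_\alpha}.$$
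On $\ell+W$ we have $P\ge0$ and, by Lemma 6, $\sum e^{u_\alpha}\le CP_+$.

A *circuit* is a primitive integer vector of minimal support in $W^\perp\setminus0$. There are finitely many, and the entries of each sum to zero. Let $D\ge1$ bound their 1-norms. Every vector of $W^\perp$ is a nonnegative combination of circuits whose nonzero entries agree with it in sign. Farkas' lemma therefore takes the following form [13, §22]. The system
$$u\in\ell+W,\qquad u_\alpha=b_\alpha\ \ (\alpha\in J),\qquad u_\alpha\le b_\alpha\ \ (\alpha\in J')\tag{13}$$
is solvable if and only if $\langle\kappa,\ell\rangle\le\sum\kappa_\alpha b_\alpha$ for every circuit $\kappa$ that is supported in $J\cup J'$ and nonnegative on $J'$.

Put $\varepsilon=(\log k)^{-4}=e^{-h}$. Call a circuit *small* if $|\langle\kappa,\ell\rangle|\le(D+1)h$, and *large* if $\langle\kappa,\ell\rangle>(D+1)h$. Let $W'\supset W$ be the orthogonal complement of the small circuits, and put
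$$\Theta(u)=\sum_{\kappa\text{ large}}e^{Dh-\langle\kappa,u\rangle}.$$
We claim that on the larger space $\ell+W'$,
$$\sum e^{u_\alpha}\le CP_+(1+\Theta),\qquad P+C_1P_+(\varepsilon+\Theta)\ge0.\tag{14}$$

For the first inequality let $\alpha\notin\mathcal A_+$. If $C'$ is a large constant, no point of $\ell+W$ has $u_\alpha=C'$ and $u\le0$ on $\mathcal A_+$. By (13) there is a circuit $\kappa$, supported in $\mathcal A_+\cup\{\alpha\}$ and nonnegative on $\mathcal A_+$, with $\langle\kappa,\ell\rangle\ge-DC'$. Its entries sum to zero, so $\kappa_\alpha=-q\le-1$. Thus for all $u$,
$$e^{u_\alpha}\le P_+(u)\,e^{-\langle\kappa,u\rangle/q}.$$
For large $k$ this circuit is either small or large. In the first case the last factor is at most $e^{DC'}$ on $\ell+W'$. In the second it is at most $1+\Theta$.

Where $\Theta\ge1$, the second inequality follows from the first. Suppose $\Theta(u)<1$. Since $W$ contains the constants, we may assume $\max u_\alpha=0$. Consider (13) with
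$$b_\alpha=\max(u_\alpha,-h),\qquad J=\{\alpha:u_\alpha\ge-h\},\qquad J'=\mathcal A\setminus J.$$
A circuit nonnegative on $J'$ satisfies $\langle\kappa,u\rangle\le\langle\kappa,b\rangle$ and $|\langle\kappa,b\rangle|\le Dh$. It is not large, because $\Theta(u)<1$. If it is small, then $\langle\kappa,\ell\rangle=\langle\kappa,u\rangle\le\langle\kappa,b\rangle$. Otherwise $\langle\kappa,\ell\rangle<-Dh\le\langle\kappa,b\rangle$.

Hence (13) has a solution $u'$, and $|e^{u_\alpha}-e^{u'_\alpha}|\le\varepsilon$ for all $\alpha$. From $P(\sigma,u')\ge0$ we get $P(\sigma,u)\ge-\varepsilon\,\#\mathcal A$. The first inequality gives $P_+(u)\ge c$, which completes the proof of (14).

The projection $\ell'$ of $\ell$ to the span of the small circuits lies in $\ell+W'$ and satisfies $|\ell'|\le Ch$. Choose an integer basis $w^1,\dots,w^r$ of $W'$, and introduce new variables $s_1,\dots,s_r$ by
$$u_\alpha=\ell'_\alpha+\log|x^\alpha|+2\sum_jw^j_\alpha\log|s_j|.$$
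Then
$$\tilde p=P+C_1P_+(\varepsilon+\Theta),\qquad\tilde G=C_2P_+(1+\Theta)$$
are Laurent polynomials in $(x,s)$. Multiply both by an even monomial in $s$ to make them polynomials. By (14), $\tilde p$ is positive, and for suitable $C_2$ the sum of the moduli of its terms is at most $\tilde G$. Further, $\tilde G$ is a sum of monomial squares with coefficients in $[\varepsilon^C,\varepsilon^{-C}]$.

The union of the two supports belongs to a finite list depending only on $\mathcal A$. By the domination, all vertices of its convex hull are exponents of $\tilde G$. So Proposition 2 applies, with constants depending only on $\mathcal A$. For large $k$ its last term is at most $\varepsilon\tilde G$ coefficientwise, because $\varepsilon$ is a power of $\log k$. Hence $\tilde p+C\varepsilon\tilde G$ becomes an SOS when all variables are raised to the power $k$.

Finally, give $s$ the positive value for which $\ell'+2\sum w^j\log s_j=\ell$. Then $P=p$ and $P_+=p_+$, while $\Theta$ is a constant at most $C\varepsilon$. Therefore $p+C\varepsilon p_+\in\Sigma^k$. ∎

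**Corollary 1.** *Let $p\in\mathcal L_{\mathcal A}$ and $0<\delta<1$, and suppose that $p-\delta p_+$ is positive. Then $p(x_1^k,\dots,x_n^k)$ is an SOS for every odd $k\ge\exp(C\delta^{-1/4})$.*

*Proof.* Apply Theorem 2 to $p'=p-\delta p_+$, noting that $p=p'+\frac{\delta}{1-\delta}p'_+$. ∎

The hypothesis holds for some $\delta$ at every interior point of $\mathcal P_{\mathcal A}$, and in particular for every positive definite form. Moreover, fix $k\ge k_0$ and a rational number in place of $C(\log k)^{-4}$ that is at least as large. Theorem 2 is then a first-order statement, so by Tarski's principle it holds over every real closed field.

## 6 Lower bounds

A general relaxation in [1] is given by an equivalent support $\mathcal A'$ and a set $\mathcal F$ of lattice points in $\frac12\operatorname{conv}\mathcal A'$. It consists of those $p$ whose coefficients, attached to $\mathcal A'$, give a sum of squares of polynomials with exponents in $\mathcal F$. Its *size* is the order $m=\#\mathcal F$ of the Gram matrix. The cone $\Sigma^k$ corresponds to $\mathcal A'=k\mathcal A$ and has size $O(k^n)$.

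By [1, Theorem 1], the bijection $\mathcal A'\to\mathcal A$ extends to an affine map $T$ of the affine hulls. Replace each $\beta\in\mathcal F$ by $\frac12T(2\beta)$. This shows that every $p$ in the relaxation satisfies
$$p(e^t)=|Q(t)|^2,\qquad Q(t)=\sum_{j=1}^m a_je^{\langle\beta_j,t\rangle},\tag{15}$$
with real vectors $a_j,\beta_j$. We use nothing else about the relaxation.

**Lemma 7.** *Fix $b\ge1$ and $r\in\mathbf N$. Let $f(t)=\sum_{j=1}^ma_je^{\lambda_jt}$ with real $a_j,\lambda_j$, and put $R=\log(m+2)$. If $|f(t)|\le(|t|+1/R)^re^{b|t|}$ on $\mathbf R$, then $|f(t)|\le CR^{-r}$ for complex $|t|\le1/R$.*

*Proof.* We may take the $\lambda_j$ distinct and $a_j\ne0$, so that $|\lambda_j|\le b$. The function $\varphi(\zeta)=\sum a_j/(\zeta-\lambda_j)$ equals $\int_0^\infty fe^{-\zeta t}dt$ for $\operatorname{Re}\zeta>b$, and $-\int_{-\infty}^0fe^{-\zeta t}dt$ for $\operatorname{Re}\zeta<-b$. Hence $|\varphi|\le C$ on the lines $\operatorname{Re}\zeta=\pm2b$.

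Take $\delta=2b$ in (4). The maximum principle gives $|\varphi\prod B_{\lambda_j}|\le C$ between these lines. By (4), $\prod|B_{\lambda_j}|\ge\frac12$ for $|\operatorname{Im}\zeta|=C_1R$, if $C_1$ is large. Integrating $\varphi(\zeta)e^{\zeta t}$ around the resulting rectangle yields
$$|f(t)|\le CR\exp(2b|\operatorname{Re}t|+C_1R|\operatorname{Im}t|).$$
The function $f(t)e^{-t^2}(t+i/R)^{-r}$ is thus bounded by $e^{CR}$ on $0\le\operatorname{Im}t\le1$, and by $C$ on the real axis. By the three lines theorem it is bounded by a constant for $0\le\operatorname{Im}t\le1/R$. The lower half-plane is symmetric. ∎

**Theorem 3.** *Let $q$ be a positive polynomial of degree $2r$ in $d$ variables that is not an SOS. Suppose that $\mathcal A$ contains all points $\alpha_0+\sum\mu_jb_j$ with $\mu\in\mathbf N^d$ and $\sum\mu_j\le2r$, where $\alpha_0$ is even and $b_1,\dots,b_d\in\mathbf Z^n$ are linearly independent. Then every relaxation $\Sigma$ of size $m$ satisfies*
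$$\varepsilon(\Sigma)\ge c\,(\log(m+2))^{-2r}.$$

*Proof.* For $0<\delta\le1$ the polynomials
$$p_\delta=x^{\alpha_0}\delta^{2r}q\big((x^{b_1}-1)/\delta,\dots,(x^{b_d}-1)/\delta\big)$$
lie in $\mathcal P_{\mathcal A}$ and have bounded coefficients. Suppose the assertion fails. Then there is a sequence of relaxations, and of numbers $\varepsilon$ admissible in (1), with $\varepsilon R^{2r}\to0$, where $R=\log(m+2)$. Choose $\delta$ along the sequence so that $\delta R\to0$ and $\varepsilon\delta^{-2r}\to0$.

Represent $p_\delta+\varepsilon(p_\delta)_+$ as in (15). Restrict $t$ to a $d$-dimensional subspace on which $s_j=\langle b_j,t\rangle$ are coordinates. Then
$$|Q(s)|\le C(|s|+1/R)^re^{C|s|},\qquad\delta^{-2r}|Q(\delta u)|^2\to q(u),$$
the limit being locally uniform in $u$.

Apply Lemma 7 on each line through the origin to the product of $Q$ with an arbitrary real unit vector. By Cauchy's estimates, for bounded $u$ the vector $Q(\delta u)$ differs from its Taylor polynomial of degree $r$ by $O(R^{-r}(\delta R)^{r+1})=o(\delta^r)$. Hence $q$ is a limit of sums of squares of polynomials of degree at most $r$. These form a closed cone, which is a contradiction. ∎

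The scaling argument of Reznick [14] shows that there is no analogue of Theorem 2 for denominators.

**Proposition 3.** *Let $h\ne0$ be a positive polynomial and $\Sigma_h=\{p\in\mathcal P_{\mathcal A}\mid hp\text{ is an SOS}\}$. Then $\varepsilon(\Sigma_h)\ge\varepsilon(\Sigma^1)$, and the right side is positive unless $\Sigma^1=\mathcal P_{\mathcal A}$.*

*Proof.* Let $\varepsilon$ be admissible for $\Sigma_h$, and let $p\in\mathcal P_{\mathcal A}$. By rescaling the variables, $h(\xi_1x_1,\dots,\xi_nx_n)(p+\varepsilon p_+)(x)$ is an SOS for all $\xi>0$. Passing to a vertex $\gamma$ of the Newton polytope of $h$ shows that $x^\gamma(p+\varepsilon p_+)$ is an SOS. Since $\gamma$ is even, so is $p+\varepsilon p_+$. The last assertion holds because $\Sigma^1$ is closed. ∎

## 7 Examples

The Choi–Lam polynomial $1+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3$ is positive and not an SOS [15]. So Theorem 3 applies with $r=2$ whenever $\mathcal A$ contains all exponents of degree at most four in three variables. It also applies to $\mathcal A=2jK\cap\mathbf Z^n$, for every $j\ge2$ and every lattice polytope $K\subset\mathbf R^n_+$ of dimension at least three. For all these supports, the least relative error among the relaxations of size at most $m$ has exact order $(\log m)^{-4}$ as $m\to\infty$. The cones $\Sigma^k$ attain this order.

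For all sextics in two variables, the Motzkin polynomial gives the lower bound $c(\log m)^{-6}$. We do not determine the exact order in that case.

Finally, consider the forms $\sum a_{ij}x_i^2x_j^2$ in $n$ variables. Take any copositive matrix $(a_{ij})$ and multiply its positive entries by $1+C_n(\log k)^{-4}$. By Theorem 2, the resulting matrix $(a'_{ij})$ makes $\sum a'_{ij}x_i^{2k}x_j^{2k}$ an SOS, for every odd $k\ge k_0(n)$. For $n\ge5$ the Horn matrix shows that the factor cannot be replaced by $1$ for any $k$ [5, Example 3.4]. By Proposition 3, no sequence of denominators allows a factor tending to $1$.
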